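\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\T{\mathsf{T}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\G{\mathbb{G}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\de{\mathrm{d}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\convd}{\overset{d}{\to}}

\title{A Pivotal Limit Law for the Radon-Kolmogorov-Smirnov Test \\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov-Smirnov statistic has the same null distribution for all continuous data on the line. Its multivariate version, the degree zero Radon-Kolmogorov-Smirnov (RKS) statistic, maximizes over halfspaces, and in fixed dimension its null limit is expressed through the unknown data distribution. We prove that a pivotal law returns in high dimensions. If the dimension tends to infinity and the sample sizes grow faster than it, at any rate, then for every log-concave distribution the centered and scaled statistic is asymptotically normal with variance $(\pi-2)/(8\pi)$. Centering by the value on a single random permutation of the data yields an asymptotically distribution-free test. We also find exact local power. Against Gaussian mean shifts, the RKS test has Pitman efficiency $(\pi-2)^{-1/2}\approx 0.936$ relative to the minimax optimal test. Against contiguous, centrally symmetric alternatives, its power tends to its level. The proofs rest on an exact description of how the witness moves when part of the data is resampled.
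\end{abstract}

\section{Introduction}

Suppose that $x_1,\ldots,x_m\sim P$ and $y_1,\ldots,y_n\sim Q$ are independent points in $\R^d$, and that we must decide whether $P=Q$. For this problem \citet{paik} introduced the \emph{Radon-Kolmogorov-Smirnov} (RKS) test. It is based on an integral probability metric over a ball of functions of Radon bounded variation, and they showed that its witness is a single neuron. At degree zero the neuron is the indicator of a halfspace, and the statistic is
\begin{equation}\label{eq:T}
T=\max_{(w,b)\in\S^{d-1}\times[0,\infty)}\bigg|\frac1m\sum_{i=1}^m\one\{w^\T x_i\ge b\}-\frac1n\sum_{i=1}^n\one\{w^\T y_i\ge b\}\bigg|.
\end{equation}
When $d=1$ this is the Kolmogorov-Smirnov statistic.

The univariate test owes much of its success to a limit theorem: one null distribution serves for every continuous $P$. \citet{paik} obtain the null limit of $T$ in each fixed dimension as the supremum of a Gaussian process. They point out that a pivotal limit could have been used for calibration, but that theirs seems to depend on $P$ once $d>1$. They therefore calibrate by permutations, each of which requires a new nonconvex optimization. On power, they prove consistency and a separation bound, which leaves open how efficient the test is.

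We show that both questions have explicit answers when $d$ is large. If $d\to\infty$, $\min\{m,n\}/d\to\infty$, and $P=Q$ is any log-concave distribution, then
\begin{equation}\label{eq:headline}
\sqrt{\frac{mn}{m+n}}\,(T-\E T)\convd\cN\Big(0,\frac{\pi-2}{8\pi}\Big)
\quad\text{and}\quad
\sqrt{\frac{mn}{m+n}}\,(T-T')\convd\cN\Big(0,\frac{\pi-2}{4\pi}\Big),
\end{equation}
where $T'$ is the statistic recomputed after one random permutation of the pooled data. No independence of coordinates and no condition on the covariance is needed.

On the scale of \eqref{eq:headline} the statistic has size $\sqrt d$, while its fluctuations have size one. When the sample sizes barely exceed $d$, the available comparisons with a Gaussian process are only accurate to $o(\sqrt d)$, so they cannot see the limit law directly. We instead express the fluctuations through the covariance of the witnesses of two overlapping samples. That covariance, unlike the law of the statistic, can be computed from estimates of accuracy $o(\sqrt d)$.

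\paragraph{Summary of contributions.}
\begin{itemize}
\item If two samples share a fraction $t$ of their points, then the covariance of their witnesses tends to $\arcsin(t)/(4\pi)$, for every log-concave $P$ (Theorem \ref{thm:witness}).
\item The statistic and its permuted copies are asymptotically independent normals with a universal variance (Theorem \ref{thm:clt}). This gives a pivotal test at any level from one permutation (Corollary \ref{cor:pivot}).
\item The local power against Gaussian mean shifts is explicit, and the Pitman efficiency is $(\pi-2)^{-1/2}$ (Theorem \ref{thm:shift}).
\item The test has no local power against centrally symmetric alternatives, including changes of variance in one direction (Theorem \ref{thm:blind}).
\end{itemize}

\paragraph{Related work.}
In fixed dimension, the halfspace distance and its calibration by resampling were studied by \citet{beran}. In growing dimension it measures the spurious structure found by projection pursuit. For Gaussian data, \citet{df} showed that it vanishes when $n/d\to\infty$, and \citet{bkn} and \citet{mz} studied the attainable projections when $n$ is proportional to $d$. Those results concern the leading order and not the fluctuations. \citet{cck} approximate suprema of empirical processes by suprema of Gaussian processes. At unit accuracy this needs $n$ to exceed a higher power of $d$, and it does not identify the law of the Gaussian supremum.

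The closest result is due to \citet{cs}. For spherical spin glasses with an even covariance function that is smooth up to the boundary, and with an external field, they prove disorder chaos and deduce a central limit theorem for the ground state energy. Our fixed point equation and variance formula are analogues of theirs. Their theorem does not apply here, because the relevant covariance function is odd and singular at the boundary, and our process is neither Gaussian nor rotation invariant.

Several techniques are borrowed. Normal approximation by resampling coordinates is due to \citet{chat08}. Averaging over many replicas in a band is due to \citet{subag}; see also \citet{hs}. Proving chaos at small correlation from the Parisi formula, and then extending it through positivity of the noise spectrum, follows \citet{eldan20}. Our treatment of log-concave marginals is in the spirit of the central limit theorem of \citet{klartag07} and the low-complexity decompositions of \citet{eldan18}, and it uses a variance bound for Appell polynomials as in \citet{liuli}.

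\section{The RKS statistic and its witness}

Write $X=(X_1,\ldots,X_{m+n})$ for the pooled sample and $N=mn/(m+n)$. Put $a_j=\sqrt N/m$ for $j\le m$ and $a_j=-\sqrt N/n$ for $j>m$, so that
\[
\sum_j a_j=0,\qquad \sum_j a_j^2=1,\qquad \max_j|a_j|\le N^{-1/2}.
\]
Let $\G(f)=\sum_j a_jf(X_j)$ and $f_{w,b}(x)=\one\{w^\T x\ge b\}$. The subsets of a finite sample cut out by halfspaces are closed under complements, and $\G(1)=0$. Hence
\[
S:=\sqrt N\,T=\max_{(w,b)\in\S^{d-1}\times\R}\G(f_{w,b}).
\]
Fix a measurable choice of maximizer $\hat f=f_{\hat w,\hat b}$, which we call the witness.

All limits are taken along sequences $(m,n,P)$, indexed by $d$, that satisfy
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \min\{m,n\}/d\to\infty,\qquad P\text{ has a log-concave density on }\R^d.
\end{equation}
The condition on the sample sizes is needed even for $T$ to vanish under the null. Indeed, if $m\le n$, a hyperplane through $\min\{d,m\}$ points of the first sample can be moved slightly to either side, so $T\ge\min\{d,m\}/(2m)$. Since $S$ is affine invariant, we always take $P$ to be \emph{isotropic}, that is, to have mean zero and identity covariance.

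\subsection{Locating the witness}

For standard Gaussian data, the covariance of $f_{w,0}$ and $f_{w',0}$ is $\xi(w^\T w')$, where
\[
\xi(q)=\frac{\arcsin q}{2\pi}.
\]
As a preliminary step, we show that for any log-concave law the witness lies near a set on which this formula is nearly true. The proof is in Appendix \ref{app:location}.

\begin{proposition}\label{prop:location}
Assume \eqref{eq:regime} and $P=Q$. Then $S/\sqrt d$ converges in $L^1$ to
\[
c_0=\frac1{\sqrt{2\pi}}+\int_{1/\sqrt2}^1\sqrt{\xi''(q)}\,\de q .
\]
There are deterministic sets $W_d\subseteq\S^{d-1}$ such that $\Cov_P(f_{w,0},f_{w',0})=\xi(w^\T w')+o(1)$ uniformly over $w,w'\in W_d$, and $|\hat b|+\operatorname{dist}(\hat w,W_d)\to0$ in probability.
\end{proposition}

\subsection{The witness under resampling}

Fix $t\in[0,1]$, and let $A$ contain each index $j\le m+n$ independently with probability $t$. Given $A$, let $X^{(1)},X^{(2)},\ldots$ be pooled samples from $P$ that share the observations indexed by $A$ and are otherwise independent. We attach the same superscripts to their empirical processes and witnesses. Define the random variable
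\[
\Gamma_t=\Cov_P(\hat f^{(1)},\hat f^{(2)})=P(\hat f^{(1)}\hat f^{(2)})-P(\hat f^{(1)})P(\hat f^{(2)}).
\]

\begin{theorem}\label{thm:witness}
Assume \eqref{eq:regime} and $P=Q$. For each $t\in(0,1)$, we have $\Gamma_t\to\arcsin(t)/(4\pi)$ in $L^2$.
\end{theorem}

The proof is in Appendix \ref{app:witness}. As $t\uparrow1$ the limit tends to $1/8$, whereas $\Gamma_1\to1/4$. Thus replacing any fixed small fraction of the data moves the witness a long way, although part of it persists. The persistent part produces the fluctuations of $S$.

\section{Asymptotics}

Fix $B\ge1$. Let $S_0=S$, and let $S_1,\ldots,S_B$ be the values of $S$ after independent, uniformly random permutations of the pooled sample. Let $\mu_d$ be the mean of $S$ under the null, and set
\[
\sigma^2=\int_0^1\frac{\arcsin t}{4\pi}\,\de t=\frac{\pi-2}{8\pi}.
\]
Our main result is proved in Appendix \ref{app:clt}.

\begin{theorem}\label{thm:clt}
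Assume \eqref{eq:regime} and $P=Q$. Then $\Var(S)\to\sigma^2$, and
\[
(S_0-\mu_d,\ldots,S_B-\mu_d)\convd\cN(0,\sigma^2I_{B+1}).
\]
\end{theorem}

Because the sequence of distributions is arbitrary, the convergence is uniform over log-concave $P$. The only remaining trace of $P$ is the number $\mu_d$, which cancels from differences. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, for $\alpha\in(0,1)$.

\begin{corollary}\label{cor:pivot}
Assume \eqref{eq:regime} and $P=Q$. Then
\[
Z_B:=\frac{S_0-B^{-1}\sum_{\ell=1}^BS_\ell}{\sigma\sqrt{1+1/B}}\convd\cN(0,1).
\]
The $1-\alpha$ quantile of the full permutation distribution of $S$ is $\mu_d+\sigma z_\alpha+o_p(1)$.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second we follow \citet{hoeffding}. Given the data, $S_1$ and $S_2$ are independent draws from the permutation distribution. By Theorem \ref{thm:clt}, its distribution function at $\mu_d+\sigma x$ therefore has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$.
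\end{proof}

Rejecting when $Z_1>z_\alpha$ thus has asymptotic level $\alpha$ and requires two evaluations of the statistic. An ordinary permutation p-value needs at least $1/\alpha$ evaluations before it can reach $\alpha$.

Some assumption on $P$ is necessary. If $P$ is uniform on the vertices of a simplex and $m,n\to\infty$ first, then $S$ converges to $\frac12(d+1)^{-1/2}\sum_{i=0}^d|g_i-\bar g|$, with independent standard normal $g_i$. The variance of this limit tends to $2\sigma^2$.

We turn to power. The next two theorems are proved in Appendices \ref{app:shift} and \ref{app:blind}.

\begin{theorem}\label{thm:shift}
Assume \eqref{eq:regime}, with $P=\cN(\theta_1,\Sigma)$, $Q=\cN(\theta_2,\Sigma)$, and
\[
N(\theta_1-\theta_2)^\T\Sigma^{-1}(\theta_1-\theta_2)=\tau\sqrt d
\]
for a fixed $\tau>0$. The power of the level $\alpha$ full permutation RKS test tends to
\[
\Phi\bigg(\frac{\tau}{\sqrt{2(\pi-2)}}-z_\alpha\bigg).
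\]
For the test that rejects when $Z_B>z_\alpha$, the same formula holds with $\tau$ multiplied by $\sqrt{B/(B+1)}$. The best power that a level $\alpha$ test can guarantee over all such shifts, when $\Sigma$ is known, tends to $\Phi(\tau/\sqrt2-z_\alpha)$.
\end{theorem}

The last limit is the familiar power of the chi-squared test in high dimensions \citep{bs}. Since $\tau$ is proportional to the sample size, the Pitman efficiency of the RKS test is $(\pi-2)^{-1/2}\approx0.936$. It needs about $7\%$ more data than the optimal parametric test.

\begin{theorem}\label{thm:blind}
Assume \eqref{eq:regime}, with $P$ symmetric about the origin. Suppose that the law of the pooled sample is contiguous to $P^{\otimes(m+n)}$ and is invariant under changing the sign of any one observation. Then the limit in distribution in Theorem \ref{thm:clt} still holds, with the null centering $\mu_d$. The power of both RKS tests in Theorem \ref{thm:shift} tends to $\alpha$.
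\end{theorem}

For an example, take the ``var-one'' setting of \citet{paik}: $P=\cN(0,I)$ and $Q=\cN(0,I+\delta\theta\theta^\T)$, where $\theta$ is a unit vector. Let $m=n$ and $\delta=\lambda\sqrt{d/n}$, with $0<\lambda<1$. By rotation invariance we may draw $\theta$ uniformly. The likelihood ratio then has second moment $\E(1-\delta^2(\theta^\T\theta')^2)^{-n/2}=O(1)$, where $\theta'$ is an independent copy, so Theorem \ref{thm:blind} applies. The RKS test is asymptotically powerless here, whereas the covariance test of \citet{lichen}, which is essentially a quadratic kernel test, has limiting power above $\alpha$. At this scale, confining the difference to one direction does not favor the degree zero RKS test.

\section{Discussion}

For log-concave data in high dimensions, the degree zero RKS statistic has a pivotal limit law after centering, as soon as the sample sizes are large compared with the dimension. Locally, it is a nearly optimal test of location and is blind to symmetric departures.

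Several questions remain. We determine $\mu_d$ only up to $o(\sqrt d)$, which is why the pivot uses a permutation. We do not know whether $\mu_d=c_0\sqrt d+o(1)$ when the sample sizes are large enough. The proof uses compactness and gives no rate of convergence. The results concern the exact maximum in \eqref{eq:T}, and not the logistic regression surrogate used in the experiments of \citet{paik}. Finally, we have not treated higher degrees, where the statistic is no longer affine invariant.

\appendix

\section{Proof of Proposition \ref{prop:location}}\label{app:location}

Throughout the appendices, $|\cdot|$ is the Euclidean (Hilbert-Schmidt) norm, $G$ is an independent standard Gaussian vector in $\R^d$, and $C$ is a constant that does not depend on $d$. The one-dimensional marginals of an isotropic log-concave law have densities bounded by $1$ and uniformly subexponential tails.

\subsection{Comparison with Gaussian processes}

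Call a sequence of processes $Y$ \emph{regular} if
\[
\lim_{\eta\downarrow0}\limsup_{d\to\infty}\,d^{-1/2}\,\E\sup_{|s-s'|\le\eta}|Y(s)-Y(s')|=0.
\]
By Dudley's entropy bound, a centered Gaussian process on $\S^{d-1}$ with covariance $\psi(w^\T w')$ is regular if
\begin{equation}\label{eq:holder}
\psi(1)-\psi(q)\le C\sqrt{1-q},\qquad -1\le q\le1 .
\end{equation}
The function $\xi$ satisfies this. Halfspaces have VC dimension $d+1$, so the local maximal inequality for VC classes \citep[Corollary 5.1]{cck} gives, for $\eta\le1$,
\begin{equation}\label{eq:local}
\E\sup_{\|f-f'\|_{L^2(P)}\le\eta}|\G(f)-\G(f')|\le C\eta\sqrt{d\log(2/\eta)}+C\frac{d\log(2/\eta)}{\sqrt N},
\end{equation}
where $f,f'$ range over halfspace indicators. If $|(w,b)-(w',b')|\le\eta$, then the density bound and Chebyshev's inequality give $P(f_{w,b}\ne f_{w',b'})\le\inf_{s>0}(2s+\eta^2/s^2)=3\eta^{2/3}$. Thus $(w,b)\mapsto\G(f_{w,b})$ is regular.

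\begin{lemma}\label{lem:transfer}
Fix $K$, and let $Y$ and $Y'$ be regular processes on a nonempty subset of $(\S^{d-1})^K$. Suppose that $Y=\sum_ja_jY_j$, where the $Y_j$ are independent centered processes with $\E\exp(|Y_j(s)|/C)\le2$, and that $Y'$ is centered Gaussian. If their covariances differ by $o(1)$ uniformly, then
\[
\E\,|\sup Y-\E\sup Y'|=o(\sqrt d).
\]
\end{lemma}

\begin{proof}
By regularity, it suffices to prove this on an $\eta$-net for each fixed $\eta$. Such a net has $e^{O(d)}$ points. Let $Y''=\sum_ja_jY_j''$, where the $Y_j''$ are independent centered Gaussian processes with the covariances of the $Y_j$. If the covariances of two centered Gaussian vectors of length $M$ differ entrywise by at most $\delta$, their expected maxima differ by at most $2\sqrt{\delta\log M}$ \citep{chat05}. Hence $c:=\E\max Y''=\E\max Y'+o(\sqrt d)$. Also $\Var(\max Y'')=O(1)$.

Put $\beta=\sqrt d\,(N/d)^{1/6}$, $F(y)=\beta^{-1}\log\sum_se^{\beta y(s)}$, and $\chi(x)=\sqrt{1+(x-c)^2}$. Then $|F(y)-\max y|=o(\sqrt d)$ uniformly. We replace the $Y_j$ by the $Y_j''$ in $\E\chi(F(Y))$, one at a time. For $u\in[0,1]$, the third derivative of $u\mapsto\chi(F(y+ua_jY_j))$ is at most
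\[
C\beta^2|a_j|^3\big\langle|Y_j|^3e^{\beta|a_jY_j|}\big\rangle\big\langle e^{\beta|a_jY_j|}\big\rangle
\]
in absolute value, where $\langle\cdot\rangle$ averages over $s$ with weights proportional to $e^{\beta y(s)}$. Since $\beta\max_j|a_j|\to0$, this has expectation $O(\beta^2|a_j|^3)$, and the same holds for $Y_j''$. The Taylor terms of order at most two have equal expectations. The total error is therefore $O(\beta^2/\sqrt N)=o(\sqrt d)$, and $\E|\max Y-c|=o(\sqrt d)$.
\end{proof}

\subsection{The spherical model}

Let $\psi$ be a power series with nonnegative coefficients that satisfies \eqref{eq:holder}, and let $H_\psi$ be the centered Gaussian process on the unit ball with covariance $\psi(x^\T x')$. We write $H=H_\xi$. Call $\zeta:[0,1]\to[0,\infty)$ \emph{admissible} if it is continuous, concave and nonincreasing, and put
\[
\cQ(\psi,\zeta)=\frac12\bigg\{\psi'(0)\zeta(0)+\int_0^1\Big(\psi''\zeta+\frac1\zeta\Big)\bigg\}.
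\]
We use the zero-temperature Parisi formula: for every polynomial $\psi$ with nonnegative coefficients,
\begin{equation}\label{eq:parisi}
\lim_{d\to\infty}d^{-1/2}\,\E\sup_{\S^{d-1}}H_\psi=\inf_{\zeta\text{ admissible}}\cQ(\psi,\zeta).
\end{equation}
See \citet[Theorem 1]{cs} and \citet[equation (1.2.3)]{jt}, or \citet[Theorem 2.1]{hs} for the version with a Gaussian linear term. This formula allows odd terms.

Let $q_0=1/\sqrt2$. Since $\xi''(q)=q(1-q^2)^{-3/2}/(2\pi)$, we have $\xi''(q_0)=1/\pi$ and $\xi'(q_0)=q_0/\pi$. Define
\[
\zeta_*(q)=\xi''(\max\{q,q_0\})^{-1/2},\qquad\zeta_*(1)=0.
\]
This equals $\sqrt\pi$ on $[0,q_0]$. On $(q_0,1)$ it decreases and satisfies $\zeta_*''/\zeta_*=\frac34\{q^{-2}-q^2(1-q^2)^{-2}\}\le0$. So $\zeta_*$ is admissible, and direct substitution gives $\cQ(\xi,\zeta_*)=c_0$.

\begin{lemma}\label{lem:sphere}
For $\psi$ as above and every admissible $\zeta$, we have $\limsup_dd^{-1/2}\,\E\sup_{\S^{d-1}}H_\psi\le\cQ(\psi,\zeta)$. Moreover, $d^{-1/2}\,\E\sup_{\S^{d-1}}H\to c_0$.
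\end{lemma}

\begin{proof}
Let $\psi_D$ be the truncation of $\psi$ at degree $D$. Then $H_\psi$ is the sum of $H_{\psi_D}$ and an independent centered process. The increments of the latter are dominated by those of $H_\psi$, and its variance $\psi(1)-\psi_D(1)$ tends to zero. By Dudley's bound, its expected supremum is at most $\delta_D\sqrt d$ with $\delta_D\to0$. The first claim follows from \eqref{eq:parisi} and $\cQ(\psi_D,\zeta)\le\cQ(\psi,\zeta)$.

It remains to show that $\liminf_D\inf_\zeta\cQ(\xi_D,\zeta)\ge c_0$. Near-minimizers are uniformly bounded, because $\xi'(0)>0$. By Helly's theorem and Fatou's lemma, it suffices to show that $\cQ(\xi,\zeta)\ge c_0$ for every nonincreasing $\zeta\ge0$. We have $\xi'(q)\ge q/\pi$, so integrating over the level sets of $\zeta$ gives
\[
\xi'(0)\zeta(0)+\int_0^{q_0}\xi''\zeta\ge\frac1\pi\int_0^{q_0}\zeta.
\]
Now use $\zeta/\pi+1/\zeta\ge2/\sqrt\pi$ on $[0,q_0]$ and $\xi''\zeta+1/\zeta\ge2\sqrt{\xi''}$ on $[q_0,1)$.
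\end{proof}

\subsection{Marginals of a log-concave law}

In this subsection and the next, $x$ denotes a single draw from $P$. The following lemma splits every direction into a part from a small set and a part along which $x$ is nearly Gaussian.

\begin{lemma}\label{lem:split}
There are seminorms $\|\cdot\|_*$ on $\R^d$, numbers $\epsilon_d\to0$, and subsets $V_d$ of the unit ball with $e^{o(d)}$ elements, such that the following hold.
\begin{enumerate}
\item[(a)] The set $W_d=\{w\in\S^{d-1}:\|w\|_*\le2\epsilon_d\}$ has uniform measure tending to $1$.
\item[(b)] For each $w\in\S^{d-1}$ there are $v\in V_d$ and $z$ in the unit ball with $|w-v-z|\le\epsilon_d$, $|v^\T z|\le2\epsilon_d$ and $\|z\|_*\le\epsilon_d$.
\item[(c)] Let $v,z,z'$ be sequences in the unit ball such that $\|z\|_*$, $\|z'\|_*$, $v^\T z$ and $v^\T z'$ tend to zero. Then the Prokhorov distance between the laws of $(v^\T x,z^\T x,z'^\T x)$ and $(v^\T x,z^\T G,z'^\T G)$ tends to zero.
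\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: cumulant tensors.} By \citet{klartag23}, $P$ satisfies the Poincar\'e inequality $\Var f(x)\le L\,\E|\nabla f(x)|^2$ with $1\le L\le C\log d$. Let $\Lambda(u)=\log\E e^{u^\T x}$, and let $\kappa_j=\nabla^j\Lambda(0)$. Define symmetric tensor-valued polynomials $p_j$ by
\[
e^{u^\T x-\Lambda(u)}=\sum_{j\ge0}\frac{\langle p_j(x),u^{\otimes j}\rangle}{j!}.
\]
For $j\ge1$ and a symmetric tensor $J$, we have $\E p_j(x)=0$ and $\partial_i\langle p_j,J\rangle=j\langle p_{j-1},J(e_i,\cdot)\rangle$. Induction with the Poincar\'e inequality gives
\begin{equation}\label{eq:appell}
\E\langle p_j(x),J\rangle^2\le(j!)^2L^j|J|^2 .
\end{equation}
Comparing coefficients in $\E[xe^{u^\T x-\Lambda(u)}]=\nabla\Lambda(u)$ gives $\kappa_{j+1}=\E[x\otimes p_j(x)]$. So, as a map from $(\R^d)^{\otimes j}$ to $\R^d$, the tensor $\kappa_{j+1}$ has norm at most $j!L^{j/2}$. Similarly, from $\E[xx^\T e^{u^\T x-\Lambda(u)}]=\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^\T$ we get, for a symmetric matrix $D$,
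\[
\kappa_{j+2}(D,J)=\Cov\big(x^\T Dx,\langle p_j(x),J\rangle\big)-\sum_{i=1}^{j-1}\binom ji\big\langle D,(\kappa_{i+1}\otimes\kappa_{j-i+1})J\big\rangle ,
\]
where $\otimes$ is the tensor product of the maps just bounded. Since $\Var(x^\T Dx)\le4L|D|^2$, the bound \eqref{eq:appell} controls the first term. We conclude that, for $j\ge3$, the $d\times d^{j-1}$ and $d^2\times d^{j-2}$ matrix forms of $\kappa_j$ both have operator norm at most $L_j=C_jL^{j/2}$.

\emph{Step 2: the seminorm.} Fix $j\ge3$. View $\kappa_j(e_i,\cdot)$ as a $d\times d^{j-2}$ matrix $M_i$, and let $M=\sum_iG_iM_i$. By Step 1, both $\sum_iM_iM_i^\T$ and $\sum_iM_i^\T M_i$ have operator norm at most $L_j^2$ and trace at most $dL_j^2$. Wick's formula, with $\tr(M_iM_l^\T M_iM_l^\T)\le|M_iM_l^\T|^2$ for the crossing term, gives
\[
\E\|M\|_{\rm op}^4\le\E\tr(MM^\T)^2\le\tr\Big(\sum_iM_iM_i^\T\Big)^2+2\tr\Big(\sum_iM_i^\T M_i\Big)^2\le3dL_j^4 .
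\]
Hence, if $j_d\to\infty$ slowly enough, the seminorm $\|z\|_*=\sum_{j=3}^{j_d}\|\kappa_j(z,\cdot)\|_{\rm op}$ satisfies $\E\|G\|_*\le d^{1/3}$. Put $I=\lfloor(\log_2d)/12\rfloor$ and $\epsilon_d=I^{-1/2}$. Part (a) follows from Markov's inequality.

For (c), every fixed joint cumulant of order at least three that involves $z^\T x$ or $z'^\T x$ tends to zero. So the cumulants of the two vectors differ by $o(1)$ at every order. Both vectors have uniformly subexponential tails, and the method of moments, applied along subsequences, proves (c).

\emph{Step 3: the decomposition.} Let $\cK$ be the compact convex set with support function $\|\cdot\|_*$. Given a unit vector $w$, let $c_i$ be its projection onto $2^i\cK$, and let $z_i=w-c_i$. Optimality of the projection gives
\[
s_i:=c_i^\T z_i=2^i\|z_i\|_*\ge0 .
\]
In particular $|c_i|^2+|z_i|^2\le1$ and $s_i\le1$. Since $(1+s_i)c_i\in2^{i+1}\cK$,
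\[
|z_{i+1}|^2\le|z_i-s_ic_i|^2\le|z_i|^2-s_i^2 .
\]
Therefore $s_i\le\epsilon_d$ for some $0\le i<I$, and then $\|z_i\|_*\le\epsilon_d$ too. Let $V_d$ be a maximal $\epsilon_d$-separated subset of the intersection of $2^I\cK$ with the unit ball. This intersection has Gaussian width at most $d^{5/12}$, so Sudakov's inequality gives $\log\#V_d\le Cd^{5/6}\log d$. Part (b) holds with $z=z_i$ and $v$ a point of $V_d$ nearest to $c_i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:location}}

The covariance formula on $W_d$ follows from Lemma \ref{lem:split}(c) with $v=0$.

\paragraph{Lower bound.} By Lemma \ref{lem:transfer}, $\E S\ge\E\sup_{W_d}H-o(\sqrt d)$. By rotation invariance and Lemma \ref{lem:split}(a), the suprema of $H$ over $W_d$ and over the sphere agree with probability tending to one. Both have bounded variance, so their means differ by $O(1)$. Hence $\E S\ge(c_0-o(1))\sqrt d$.

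\paragraph{Upper bound.} Let $W(v)$ be the set of directions assigned to $v\in V_d$ by Lemma \ref{lem:split}(b), and discard $v$ if this set is empty. For $b\in d^{-1}\mathbb Z\cap[-d,d]$, put $S_{v,b}=\sup_{w\in W(v)}\G(f_{w,b})$. By \eqref{eq:local}, rounding offsets to this grid changes the process by $o(\sqrt d)$, uniformly and in mean. Each $S_{v,b}$ is sub-Gaussian about its mean by the bounded differences inequality, and there are $e^{o(d)}$ pairs. Thus
\begin{equation}\label{eq:union}
\E\max_{v,b}|S_{v,b}-\E S_{v,b}|=o(\sqrt d).
\end{equation}

Take any sequence $(v_d,b_d)$. Pass to a subsequence along which $\sqrt{1-|v_d|^2}\to r$, $b_d\to b\in[-\infty,\infty]$, and $v_d^\T x\convd Z$. Then $Z$ has mean zero and variance $1-r^2$, and $|w-v_d|\to r$ uniformly on $W(v_d)$. If $r=0$ or $|b|=\infty$, the functions $f_{w,b_d}$ with $w\in W(v_d)$ form a set of vanishing $L^2(P)$ diameter, so $\E S_{v_d,b_d}=o(\sqrt d)$.

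Otherwise put $\theta(w)=(w-v_d)/|w-v_d|$ and $Y=(b-Z)/r$. By Lemma \ref{lem:split}(c), uniformly on $W(v_d)$,
\[
\Cov_P(f_{w,b_d},f_{w',b_d})=\xi_Y(\theta(w)^\T\theta(w'))+o(1),\qquad\xi_Y(q):=\Cov(\one\{g\ge Y\},\one\{g'\ge Y\}).
\]
Here $g,g'$ are standard normals with correlation $q$, independent of $Y$. The derivative in $q$ of a bivariate normal orthant probability is the density at the corner, so
\[
\xi_Y'(q)=\frac{\E\,e^{-Y^2/(1+q)}}{2\pi\sqrt{1-q^2}}\le\varrho\,\xi'(q),\qquad\varrho:=\E\,e^{-Y^2/2}.
\]
Thus $\xi_Y(1)-\xi_Y(q)\le\varrho\,(\xi(1)-\xi(q))$. Lemma \ref{lem:transfer} and the Sudakov-Fernique inequality give
\[
\limsup d^{-1/2}\,\E S_{v_d,b_d}\le\sqrt\varrho\,c_0 .
\]
We have $\varrho<1$ unless $Z=b$ almost surely, which forces $b=0$ and $r=1$.

Applying this to maximizing sequences shows that $\limsup_dd^{-1/2}\max_{v,b}\E S_{v,b}\le c_0$. The inequality is strict if the maximum is restricted to $|v|+|b|\ge\eta$, for any fixed $\eta>0$. With \eqref{eq:union}, the lower bound, and $\Var(S)=O(1)$, this proves that $S/\sqrt d\to c_0$ in $L^1$. It also shows that $|v|+|\hat b|\to0$ in probability, where $(v,z)$ is the decomposition of $\hat w$. Then $|\hat w-z|\to0$ in probability, and $z/|z|\in W_d$ once $|z|\ge1/2$. \qed

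\section{Proof of Theorem \ref{thm:witness}}\label{app:witness}

Fix $t\in(0,1)$. Let $H^0,H^1,\ldots$ be independent copies of $H$, and set $H^{(i)}=\sqrt t\,H^0+\sqrt{1-t}\,H^i$. Call a $K\times K$ correlation matrix $R$ \emph{attainable} if
\[
\limsup_{d\to\infty}\,d^{-1/2}\,\E\sup\bigg\{\frac1K\sum_{i=1}^KH^{(i)}(w_i):\ w_i^\T w_{i'}=R_{ii'}\text{ for all }i,i'\bigg\}\ge c_0 .
\]
In that case, Lemma \ref{lem:sphere} and Gaussian concentration show that, along a subsequence, a maximizing tuple has $H^{(i)}(w_i)=(c_0+o_p(1))\sqrt d$ for every $i$. Let
\[
u_t=\sin\big(\tfrac12\arcsin t\big),
\]
which is the only solution of $2q\sqrt{1-q^2}=t$ in $[0,q_0]$.

\subsection{Overlaps in the spherical model}

\begin{lemma}\label{lem:rigid}
There is $t_0>0$ such that the following holds for $0<t<t_0$. Let $q,q'\in[0,1]$ and $\rho\in[-1,1]$. Let $R_K$ be the $2K\times2K$ matrix with unit diagonal whose other entries are $q$ among the first $K$ indices, $q'$ among the last $K$, and $\rho$ between the two groups. If $R_K$ is attainable for every $K$, then $q=q'=\rho=u_t$.
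\end{lemma}

\begin{proof}
If $q=1$, the first $K$ vectors coincide. The average of their processes has the law of $\sqrt{t+(1-t)/K}\,H$, which contradicts attainability for $K\ge2$. So $q<1$.

\emph{Step 1: removing the mean vector.} Consider unit vectors $w_1,\ldots,w_K$ with pairwise inner products $q$, and let $y$ be their mean. Then $|y|^2=w_i^\T y=s$, where $s=q+(1-q)/K\in(0,1)$. Define
\[
D=\frac1K\sum_iH^{(i)}(w_i)-\sqrt t\,H^0(y)=\frac1K\sum_i\Big[H^{(i)}(w_i)-\sqrt t\,H^0(y)-\sqrt t\,\nabla H^0(y)^\T(w_i-y)\Big].
\]
For fixed $y$, each bracket is a Gaussian process indexed by the unit vector $(w_i-y)/\sqrt{1-s}$ in $y^\perp$. Its covariance function is
\[
\psi(r)=\xi(s+(1-s)r)-t\xi(s)-t\xi'(s)(1-s)r,
\]
which has nonnegative coefficients and satisfies \eqref{eq:holder}. Apply Lemma \ref{lem:sphere} with $\zeta(r)=\zeta_*(s+(1-s)r)/(1-s)$. The expected supremum of $D$ over tuples with mean $y$ is then at most $(c_0-\Theta(s)+o(1))\sqrt d$, where
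\[
\Theta(s)=\cE(s)-\frac{1-t}2\,\xi'(s)\zeta_*(s),\qquad
\cE(s)=\frac12\bigg\{\xi'(0)\zeta_*(0)+\int_0^s\Big(\xi''\zeta_*+\frac1{\zeta_*}\Big)\bigg\}.
\]

This bound can be made uniform in $y$, because
\[
\Var D=\frac{\xi(1)}K+\Big(1-\frac1K\Big)t\xi(q)-t\xi(s)\le\frac1{4K}.
\]
Take a $(1/K)$-net for $y/|y|$ with at most $(3K)^d$ points. By Gaussian concentration, maximizing over the net adds at most $\sqrt{d\log(3K)/(2K)}$ to the expectation. Any tuple is carried to one whose mean direction lies in the net by a rotation within $1/K$ of the identity. By Dudley's bound, the largest resulting change in $D$ has mean at most $\delta_K\sqrt d$. Here and below, $\delta_K$ denotes quantities that are free of $d$ and tend to zero as $K\to\infty$. Thus $\sup D\le(c_0-\Theta(s)+\delta_K+o_p(1))\sqrt d$.

For the mean $y$ of the first group in a maximizing tuple for $R_K$, attainability now gives, along a subsequence,
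\begin{equation}\label{eq:center-low}
\sqrt t\,H^0(y)\ge(\Theta(s)-\delta_K-o_p(1))\sqrt d .
\end{equation}

\emph{Step 2: the length of the mean vector.} For any $s\in(0,1)$, apply Lemma \ref{lem:sphere} to $\psi(r)=\xi(sr)$, first with the best constant $\zeta$ and then with $\zeta(r)=\zeta_*(sr)/s$. This gives
\begin{equation}\label{eq:center-up}
\sup_{|y|^2=s}H^0(y)\le\Big(\min\big\{\sqrt{s\xi'(s)},\,\cE(s)\big\}+o_p(1)\Big)\sqrt d ,
\end{equation}
which also holds for $s=0$. Comparing with \eqref{eq:center-low} and letting $K\to\infty$, we obtain
\begin{equation}\label{eq:squeeze}
\Theta(q)\le\sqrt t\,\min\big\{\sqrt{q\xi'(q)},\,\cE(q)\big\}.
\end{equation}
The functions $\cE$ and $\xi'\zeta_*$ agree at $q_0$, and $\cE'=\xi''\zeta_*\ge(\xi'\zeta_*)'$ on $(q_0,1)$. So if $q>q_0$, then $\Theta(q)\ge\frac{1+t}2\cE(q)>\sqrt t\,\cE(q)$, contrary to \eqref{eq:squeeze}. If $q\le q_0$, then
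\[
\Theta(q)=\frac12\Big(t\sqrt\pi\,\xi'(q)+\frac q{\sqrt\pi}\Big)\ge\sqrt{tq\xi'(q)} .
\]
By \eqref{eq:squeeze} equality holds here, so $q=t\pi\xi'(q)$. This says that $q=u_t$. In the same way, $q'=u_t$.

\emph{Step 3: the two means coincide.} Write $u=u_t$, and let $y,y'$ be the means of the two groups. Since $\Theta(u)=\sqrt{tu\xi'(u)}$, the bound \eqref{eq:center-low} shows that $H^0(y)$ and $H^0(y')$ are both at least $(\sqrt{u\xi'(u)}-\delta_K-o_p(1))\sqrt d$. Their midpoint $\bar y$ satisfies $|\bar y|^2=(s+\rho)/2$ and $|y-\bar y|^2=(s-\rho)/2$.

The function $\xi$ is analytic in the open unit disc. Dudley's bound, applied to the second derivatives of $H^0$, gives an absolute constant $C_1$ such that $\sup_{|x|\le1/2}\|\nabla^2H^0(x)\|_{\rm op}\le C_1\sqrt d$ with probability tending to one. Choose $t_0$ so that $u<\min\{1/4,\xi'(0)/C_1^2\}$ for $t<t_0$. For large $K$, Taylor's formula gives
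\[
\tfrac12\big(H^0(y)+H^0(y')\big)\le H^0(\bar y)+\tfrac12C_1\sqrt d\,|y-\bar y|^2 .
\]
Bound $H^0(\bar y)$ by \eqref{eq:center-up}, and let $d\to\infty$ and then $K\to\infty$. With $\Delta=(u-\rho)/2\in[0,u]$, we get
\[
\sqrt{u\xi'(u)}\le\sqrt{(u-\Delta)\xi'(u)}+\frac{C_1\Delta}2\le\sqrt{u\xi'(u)}-\frac\Delta2\Big(\sqrt{\xi'(u)/u}-C_1\Big).
\]
The last bracket is positive, so $\Delta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:witness}}

\paragraph{Case $t<t_0$.} Consider the infinite array of inner products $(\hat w^{(i)})^\T\hat w^{(i')}$. Pass to any subsequence along which it converges in distribution, and call the limit $\hat R$.

We first show that every matrix $R$ in the support of the law of a $K\times K$ corner of $\hat R$ is attainable. Fix $\eta>0$, and let $\mathcal I$ be the set of tuples in $W_d^K$ whose Gram matrix is within $2\eta$ of $R$. With probability bounded away from zero, the Gram matrix of the first $K$ witness directions is within $\eta$ of $R$. By Proposition \ref{prop:location} and regularity, it follows that
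\[
\sup_{\mathcal I}\frac1K\sum_i\G^{(i)}(f_{w_i,0})\ge(c_0-\eta)\sqrt d
\]
with probability bounded away from zero. The tuples $(X_j^{(1)},\ldots,X_j^{(K)})$ are independent across $j$, and $\Cov(\G^{(i)}(f),\G^{(i')}(f'))=t\Cov_P(f,f')$ for $i\ne i'$. So Lemma \ref{lem:transfer} applies, and gives
\[
\E\sup_{\mathcal I}\frac1K\sum_iH^{(i)}(w_i)\ge(c_0-\eta-o(1))\sqrt d .
\]
A tuple with Gram matrix $R'$ can be written as $O(R')^{1/2}$, where $O$ has orthonormal columns. The tuple $OR^{1/2}$ has Gram matrix $R$, and is close to it when $R'$ is close to $R$. Letting $\eta\downarrow0$ and using regularity of $H$ shows that $R$ is attainable.

The array $\hat R$ is positive semidefinite and jointly exchangeable. By the Dovbysh-Sudakov theorem \citep[Theorem 1.7]{panchenko}, its off-diagonal entries have the law of $\langle h_i,h_{i'}\rangle$, where the $h_i$ are conditionally i.i.d.\ from a random probability measure $\nu$ on the unit ball of a separable Hilbert space. Fix a realization of $\nu$, and take $h,h'$ in its support. With positive conditional probability, $K$ draws fall arbitrarily near $h$ and the next $K$ fall arbitrarily near $h'$. So for almost every $\nu$, all the matrices $R_K$ with $q=|h|^2$, $q'=|h'|^2$ and $\rho=\langle h,h'\rangle$ lie in the supports of the corresponding corners of $\hat R$. Lemma \ref{lem:rigid} gives $\langle h,h'\rangle=u_t$. Hence $\hat R_{12}=u_t$ almost surely.

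The subsequence was arbitrary, so $(\hat w^{(1)})^\T\hat w^{(2)}\to u_t$ in probability. By Proposition \ref{prop:location} and boundedness, $\Gamma_t\to\xi(u_t)=\arcsin(t)/(4\pi)$ in $L^2$.

\paragraph{General $t$.} Let $F$ be a square integrable function of the sample with values in a Hilbert space, and let $F=\sum_JF_J$ be its Hoeffding decomposition over subsets $J$ of indices. Then
\[
\E\langle F(X^{(1)}),F(X^{(2)})\rangle=\sum_Jt^{\#J}\,\E\|F_J\|^2 .
\]
Apply this to $F=\hat f-P(\hat f)\in L^2(P)$ and to $F\otimes F$. Both $\E\Gamma_t$ and $\E\Gamma_t^2$ are thus polynomials in $t$ with nonnegative coefficients of sum at most one, and so they are bounded by one on the complex unit disc. On $(0,t_0)$ they converge to $\arcsin(t)/(4\pi)$ and its square, which are analytic in the disc. By Vitali's theorem they converge to these functions throughout the open disc. The theorem follows. \qed

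\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Let $X'$ be a further independent sample from $P$. For a sample $X$, let $X^{[j]}$ be the sample with $X_j$ replaced by $X_j'$, and put $\Delta_jF(X)=F(X)-F(X^{[j]})$.

\paragraph{A covariance identity.} For square integrable $\Psi$ and $F$,
\begin{equation}\label{eq:cov}
\E[\Psi(F-\E F)]=\int_0^1\frac1{2t}\,\E\sum_{j\in A}\Delta_j\Psi(X^{(1)})\,\Delta_jF(X^{(2)})\,\de t .
\end{equation}
Indeed, the derivative in $t$ of $\E[\Psi(X^{(1)})F(X^{(2)})]$ is the sum over $j$ of the difference between the conditional expectations given $j\in A$ and given $j\notin A$. That difference equals $\frac12\E[\Delta_j\Psi(X^{(1)})\Delta_jF(X^{(2)})\mid j\in A]$. The integrand in \eqref{eq:cov} is at most
\[
\tfrac12\Big(\sum_j\E|\Delta_j\Psi|^2\Big)^{1/2}\Big(\sum_j\E|\Delta_jF|^2\Big)^{1/2}
\]
in modulus. This is $O(1)$ in every application below, so we may take limits for fixed $t$.

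\paragraph{Linearization.} Write
\begin{equation}\label{eq:linear}
\Delta_jS=a_j\big(\hat f(X_j)-\hat f(X_j')\big)-r_j .
\end{equation}
The remainder $r_j$ is the amount by which $S(X^{[j]})$ exceeds the value of the old witness on the new sample. So $0\le r_j\le2|a_j|$. Since $\E\Delta_jS=0$ and $\sum_ja_j=0$, summing the expectations in \eqref{eq:linear} gives $\sum_j\E r_j=\E S=O(\sqrt d)$. Therefore
\begin{equation}\label{eq:remainder}
\sum_j\E r_j^2=O\big(\sqrt{d/N}\big)\to0 .
\end{equation}

\paragraph{The sum in the covariance identity.} The statistic $S_\ell$ is obtained by permuting the weights $a$, say to $a^\ell$. Let $\hat f_\ell$ be its witness. For $\ell\ne\ell'$, the inner product $\langle a^\ell,a^{\ell'}\rangle$ has second moment $1/(m+n-1)$. By conditioning, we may therefore assume that the permutations are deterministic and that these inner products tend to zero. Theorem \ref{thm:witness}, \eqref{eq:linear} and \eqref{eq:remainder} apply to each $S_\ell$.

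Put $v_j=a_j^\ell a_j^{\ell'}\one\{j\in A\}$. Then $\sum_jv_j^2\le1/N$, and $\sum_jv_j=t\one\{\ell=\ell'\}+o(1)$ in $L^2$. Products of two halfspace indicators have uniform covering numbers at most $(C/\epsilon)^{Cd}$. So, conditionally on $A$, symmetrization and Dudley's bound give
\begin{equation}\label{eq:ulln}
\E\sup_{f,f'}\bigg|\sum_jv_j\Big\{\big(f(X_j)-f(X_j')\big)\big(f'(X_j)-f'(X_j')\big)-2\Cov_P(f,f')\Big\}\bigg|\le C\sqrt{d/N},
\end{equation}
where $f,f'$ range over halfspace indicators. The samples $X^{(1)}$ and $X^{(2)}$ agree on $A$. Combining \eqref{eq:linear}--\eqref{eq:ulln}, the Cauchy-Schwarz inequality and Theorem \ref{thm:witness}, we obtain
\begin{equation}\label{eq:kernel}
\frac1{2t}\sum_{j\in A}\Delta_jS_\ell(X^{(1)})\,\Delta_jS_{\ell'}(X^{(2)})\to\one\{\ell=\ell'\}\,\frac{\arcsin t}{4\pi}\quad\text{in }L^1 .
\end{equation}

\paragraph{Conclusion.} Taking $\Psi=F=S$ in \eqref{eq:cov} gives $\Var(S)\to\sigma^2$. Next let $\Psi=\exp\{\ii\sum_\ell\lambda_\ell(S_\ell-\mu_d)\}$ and $\chi_d(\lambda)=\E\Psi$. We have
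\begin{equation}\label{eq:taylor}
\Delta_j\Psi=\ii\Psi\sum_\ell\lambda_\ell\Delta_jS_\ell+O\Big(\sum_\ell(a_j^\ell)^2\Big).
\end{equation}
With $F=S_\ell$ in \eqref{eq:cov}, the error term contributes $O(N^{-1/2})$, because $|\Delta_jS_\ell|\le N^{-1/2}$. So \eqref{eq:kernel} gives
\[
\nabla\chi_d(\lambda)=-\sigma^2\lambda\,\chi_d(\lambda)+o(1),
\]
uniformly for bounded $\lambda$. Integrating along rays from the origin shows that $\chi_d(\lambda)\to\exp(-\sigma^2|\lambda|^2/2)$. \qed

\section{Proof of Theorem \ref{thm:shift}}\label{app:shift}

We first work under the null $P=Q=\cN(0,I)$. Let $g=\sum_ja_jX_j$, which is standard Gaussian, and let $U=(|g|^2-d)/\sqrt{2d}$.

\paragraph{The witness and the mean difference.} For $\epsilon\in\R$, the process $w\mapsto\G(f_{w,0})+\epsilon\,w^\T g/\sqrt{2\pi}$ has covariance function $\xi(q)+(2\epsilon+\epsilon^2)q/(2\pi)$. By Lemmas \ref{lem:transfer} and \ref{lem:sphere}, with $\zeta=\zeta_*$, its supremum is at most
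\[
\Big(c_0+\frac{2\epsilon+\epsilon^2}{4\sqrt\pi}+o_p(1)\Big)\sqrt d .
\]
By Proposition \ref{prop:location}, $\G(f_{\hat w,0})=(c_0+o_p(1))\sqrt d$. Evaluating at $\hat w$ and taking small $\epsilon$ of both signs gives
\begin{equation}\label{eq:align}
\hat w^\T g/\sqrt d\to1/\sqrt2\quad\text{in probability}.
\end{equation}

\paragraph{Joint normality with $U$.} With $h(x)=\sqrt{2/d}\,g^\T x$, we have
\[
\Delta_jU=a_j\big(h(X_j)-h(X_j')\big)-a_j^2|X_j-X_j'|^2/\sqrt{2d}.
\]
The second moments of the last terms sum to $O(d/N)$. Also $\E|\Delta_jU|^2\le4a_j^2$, because $g(X)-g(X^{[j]})$ and $g(X)+g(X^{[j]})$ are independent Gaussian vectors.

The left side of \eqref{eq:ulln} still tends to zero when $f$ ranges over linear functions with $|\nabla f|\le2$. To see this, clip $f$ at $\pm M$. The clipped functions form a bounded VC class, to which the earlier argument applies. The clipping error is at most $f^2/M$. Its total contribution is $O(1/M)$, by the standard bound for Gaussian matrices
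\begin{equation}\label{eq:op}
\E\Big\|\sum_j|v_j|X_jX_j^\T\Big\|_{\rm op}\le C\Big(\sum_j|v_j|+d\max_j|v_j|\Big)=O(1).
\end{equation}
Since $|\nabla h|\to\sqrt2$ in probability, it follows that
\begin{equation}\label{eq:cross}
\frac1{2t}\sum_{j\in A}\Delta_jU(X^{(1)})\,\Delta_jS_\ell(X^{(2)})=\one\{\ell=0\}\Cov_P(h^{(1)},\hat f^{(2)})+o_p(1).
\end{equation}
The covariance on the right equals $\Phi'(\hat b^{(2)})\sqrt{2/d}\,(\hat w^{(2)})^\T g^{(1)}$. Given $X^{(2)}$, the variable $(\hat w^{(2)})^\T g^{(1)}$ has mean $t(\hat w^{(2)})^\T g^{(2)}$. Its conditional variance is $O_p(1)$, by \eqref{eq:op} with $v_j=a_j^2$. So by \eqref{eq:align} the covariance tends to $t/\sqrt{2\pi}$. The left side of \eqref{eq:cross} is bounded in $L^2$, hence converges in $L^1$.

Now repeat the last step of Appendix \ref{app:clt}, with $\Psi$ multiplied by $e^{\ii\omega U}$. The additional error $O(|\Delta_jU|^2)$ in \eqref{eq:taylor} again contributes $O(N^{-1/2})$. We get
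\[
\partial_{\lambda_\ell}\chi_d(\lambda,\omega)=-\Big(\sigma^2\lambda_\ell+\frac{\omega\,\one\{\ell=0\}}{2\sqrt{2\pi}}\Big)\chi_d(\lambda,\omega)+o(1),\qquad\chi_d(0,\omega)\to e^{-\omega^2/2}.
\]
Thus $U$ and the $S_\ell-\mu_d$ are jointly asymptotically normal. The limiting covariance of $U$ with $S_0$ is $1/(2\sqrt{2\pi})$, and with each other $S_\ell$ it is zero.

\paragraph{Change of measure.} By affine invariance, we may take $X_j\sim\cN(a_j\vartheta,I)$ under the alternative, where $|\vartheta|^2=\tau\sqrt d$. By rotation invariance, we may draw $\vartheta$ uniformly from the sphere of that radius. The likelihood ratio is then $\E_\vartheta\exp(\vartheta^\T g-|\vartheta|^2/2)$. For $\theta$ uniform on $\S^{d-1}$ and $s=O(d^{3/4})$, the standard expansion of the Bessel function gives
\[
\log\E e^{s\,e_1^\T\theta}=\frac{s^2}{2d}-\frac{s^4}{4d^3}+o(1).
\]
With $s=|\vartheta||g|$, the log likelihood ratio is $\tau U/\sqrt2-\tau^2/4+o_p(1)$. The alternative is therefore contiguous. By Le Cam's third lemma, the limit in Theorem \ref{thm:clt} changes only by a shift of its first coordinate, of size
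\[
\frac\tau{\sqrt2}\cdot\frac1{2\sqrt{2\pi}}=\frac{\sigma\tau}{\sqrt{2(\pi-2)}}.
\]
By contiguity the permutation quantile remains $\mu_d+\sigma z_\alpha+o_p(1)$. This gives both power formulas.

Finally, the likelihood ratio is increasing in $|g|$. By the Neyman-Pearson lemma, the test that rejects for large $U$ has the greatest average power over $\vartheta$. Its power depends only on $|\vartheta|$, so it also has the greatest minimum power, and this tends to $\Phi(\tau/\sqrt2-z_\alpha)$. \qed

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}

Let $\Psi$ be as in \eqref{eq:taylor}, again with deterministic permutations. Let $\bar\Psi$ be its average over all sign changes of the observations, and let $\bar\Psi_j$ be its average over the sign of the $j$th observation alone. Under the null, the Efron-Stein and Jensen inequalities give
\[
\Var\bar\Psi\le\sum_j\E\Var\big(\bar\Psi_j(X^{[j]})\mid X\big).
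\]
By \eqref{eq:linear}, \eqref{eq:remainder} and \eqref{eq:taylor},
\[
\Psi(X^{[j]})=\Psi(X)\Big\{1+\ii\sum_\ell\lambda_\ell a_j^\ell\big(\hat f_\ell(X_j')-\hat f_\ell(X_j)\big)\Big\}+\varepsilon_j,\qquad\sum_j\E|\varepsilon_j|^2\to0 .
\]
The same holds with $-X_j'$ in place of $X_j'$, since $P$ is symmetric. Now $\hat f_\ell(X_j')+\hat f_\ell(-X_j')=1$ unless $|\hat w_\ell^\T X_j'|\le|\hat b_\ell|$, and that event has conditional probability at most $2|\hat b_\ell|$. Averaging the two expansions gives
\[
\Var\bar\Psi\le C\sum_\ell\E\min\{1,|\hat b_\ell|\}+o(1),
\]
which tends to zero by Proposition \ref{prop:location}. With Theorem \ref{thm:clt}, this shows that $\bar\Psi\to\exp(-\sigma^2|\lambda|^2/2)$ in probability under the null, and hence under the contiguous alternative. Under that alternative, sign invariance gives $\E\Psi=\E\bar\Psi$. So the limit law is unchanged. The permutation quantile is again $\mu_d+\sigma z_\alpha+o_p(1)$ by contiguity, and both tests have limiting power $\alpha$. \qed

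\end{document}
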